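\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ }
\newcommand{\step}[1]{\smallskip\noindent{\it #1}\ }
\newcommand{\qed}{\hfill$\blacksquare$}
\begin{document}
\title{\bf Five Excitatory Synapses are Necessary and Sufficient for
Exponential Periods of a Neuronal Recurrence Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cycles of a neuronal recurrence equation of memory length $k$ whose
coefficients are nonnegative, at most $s$ of them being nonzero. The longest possible
period is $k$ for $s\le 2$, $k^3/9+O(k^2)$ for $s=3$, $\exp\Theta((k\log k)^{2/3})$ for
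$s=4$, and $\exp\Theta(k)$ for $s\ge5$. Firstly, we bound the least common multiple of
the steps of dense disjoint families of chains. Secondly, we analyse all the cycles of
the equations with $s\le4$: every prime power that divides one of their periods is at
most $k^2$. Thirdly, we construct cycles that match the upper bounds. In particular,
for five suitable delays of size $O(n)$, every positive integer below $2^n$ divides a
period of the majority rule. For equal positive weights, we find the growth of the
longest period for every threshold and every fixed number of synapses.
\end{abstract}

\section{Introduction}

Caianiello and De Luca \cite{CL} described an isolated neuron with memory by a threshold
recurrence. If only the nonzero coefficients are listed, their equation reads
\begin{equation}\label{eq:main}
x(n)={\bf 1}\Big[\sum_{i=1}^{s}a_i\,x(n-d_i)-\theta\Big]
\end{equation}
where:
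\begin{itemize}
\item $k$ is the memory length and $s$ is the number of \emph{synapses};
\item the \emph{delays} $d_1,\dots,d_s$ are distinct elements of $\{1,\dots,k\}$, in any order;
\item the weights $a_i\ne0$ and the threshold $\theta$ are real numbers;
\item ${\bf 1}[u]$ equals $1$ for $u\ge0$ and $0$ for $u<0$.
\end{itemize}
The equation is \emph{excitatory} if all the $a_i$ are positive. Every initial
configuration leads to a cycle, whose length is at most $2^k$. The central question about
this model is which features of the memory keep all the cycles short, and which allow
long ones. The closest earlier results are the following.

\begin{enumerate}
\item Cosnard, Moumida, Goles and de St.~Pierre \cite{CMG} bounded all the periods for
special memories. For a palindromic memory, each period divides $k+1$.
\item Tchuente and Tindo \cite{TT} obtained periods $\exp\Omega(\sqrt{k\log k})$ with
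weights of both signs. Ndoundam and Tchuente \cite{NT} obtained
$\exp\Omega((k\log^2k)^{1/3})$ with positive weights. In both constructions $s$ grows with $k$.
\item Eb\'el\'e and Ndoundam \cite{EN} studied all the cycles of a family similar to that
of \cite{TT}. Their tool is that two chains with coprime steps must meet.
\item For $a_i=-1$ and $\theta=0$, Equation (\ref{eq:main}) generates the losing positions
of a subtraction game. Mikl\'os and Post \cite{MP} found superpolynomial periods for $s=3$
and suitable initial configurations. Flammenkamp's experiments suggest exponential periods
for $s=5$; see \cite{LS}.
\item A single neuron can simulate Boolean circuits \cite{J,MJV}. These simulations write
the circuit into the weights.
\end{enumerate}

We determine how the periods of an excitatory equation depend on its number of synapses.
Let $L_s(k)$ be the greatest length of a cycle, over all excitatory equations with memory
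length $k$ and at most $s$ synapses, and over all initial configurations.

\begin{theorem}\label{th:main}
With absolute implied constants,
\[
L_s(k)=\begin{cases}
k & \text{if } s=1,2,\\
k^3/9+O(k^2) & \text{if } s=3,\\
\exp\Theta\big((k\log k)^{2/3}\big) & \text{if } s=4,\\
\exp\Theta(k) & \text{if } s\ge5.
\end{cases}
\]
\end{theorem}

Thus five is the least number of synapses for which excitatory equations have exponential
periods, by which we mean periods $2^{\Omega(k)}$. Four excitatory synapses already exceed
the bounds of \cite{TT,NT}. The change between four and five also shows in the arithmetic
of the periods.

\begin{theorem}\label{th:div}
{\rm (a)} Suppose that Equation (\ref{eq:main}) is excitatory with $s\le4$, or that
$a_1=\dots=a_s=1$ and $\theta=2$ with $s$ arbitrary. Then every prime power that divides
the length of a cycle is at most $k^2$. This length is at most
$\exp O((k\log k)^{2/3})$, with an absolute constant.

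{\rm (b)} For every $n$ there are five delays of size $O(n)$ such that each positive
integer $q<2^n$ divides the length of some cycle of
\begin{equation}\label{eq:maj5}
x(t)={\bf 1}\big[x(t-d_1)+\dots+x(t-d_5)-3\big].
\end{equation}
\end{theorem}

For equal weights we can treat each threshold separately. For $1\le r\le s\le k$, let
$E_{r,s}(k)$ be the greatest length of a cycle when there are exactly $s$ synapses, all of
weight $1$, and $\theta=r$.

\begin{theorem}\label{th:equal}
Fix $r$ and $s$, and put $\rho=\min(r,s+1-r)$. As $k\to\infty$,
\[
E_{r,s}(k)=\begin{cases}
\lfloor k/s\rfloor & \text{if } \rho=1,\\
k^3/9+O(k^2) & \text{if } \rho=2,\ s=3,\\
\exp\Theta\big((k\log k)^{2/3}\big) & \text{if } \rho=2,\ s\ge4,\\
\exp\Theta(k) & \text{if } \rho\ge3.
\end{cases}
\]
\end{theorem}

Section 2 recalls two known tools. Section 3 deals with disjoint families of chains.
Section 4 gives the upper bounds and Section 5 the constructions. Section 6 concludes.
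The proofs are collected in the Appendix.

\section{Previous Results}

We identify a \emph{cycle} with a periodic sequence $x:\Z\to\{0,1\}$ that satisfies
Equation (\ref{eq:main}) for all $n$. Its length $\gamma(x)$ is its least period, and its
\emph{support} is $\{n:x(n)=1\}$.

The first tool is the shuffle of Cosnard, Tchuente and Tindo \cite{CTT}. The formula for
its period needs a hypothesis, as Ndoundam observed in \cite{Nd}. We use the following form.

\begin{lemma}\label{lem:shuffle}
Let $x^0,\dots,x^{g-1}$ be cycles of Equation (\ref{eq:main}) with pairwise distinct
lengths $p_0,\dots,p_{g-1}$. Put $y(gn+j)=x^j(n)$ for $0\le j<g$. Then $y$ is a cycle of the
equation with the same weights and threshold and with delays $gd_1,\dots,gd_s$. Its length
is $g\lcm(p_0,\dots,p_{g-1})$.
\end{lemma}

The second tool concerns chains \cite{GM,EN}. Here a \emph{$p$-chain} is a complete residue
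class $a+p\Z$. The next statement is the Chinese remainder theorem. Its coprime case is
the chain lemma of \cite{EN}.

\begin{lemma}\label{lem:crt}
The chains $a+p\Z$ and $b+q\Z$ meet if and only if $a\equiv b \pmod{\gcd(p,q)}$.
\end{lemma}

\section{Disjoint families of chains}

We write $\delta(S)$ for the density of a periodic set $S\subset\Z$.

\begin{notation}
A \emph{$k$-packing} with \emph{steps} $p_1,\dots,p_m$ is a family of pairwise disjoint
sets $S_1,\dots,S_m\subset\Z$ in which each $S_i$ is a union of at least $(p_i/k)^2$
distinct $p_i$-chains. Equivalently,
\[
S_i+p_i=S_i\qquad\text{and}\qquad\delta(S_i)\ge p_i/k^2 .
\]
The family may be empty.
\end{notation}

A set with a large step takes up much room by definition. By Lemma \ref{lem:crt}, so does
a set whose step is small but contributes a large new prime factor. The exponent $2/3$
comes from balancing these two costs.

\begin{lemma}\label{lem:pack}
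Let $k\ge2$. The steps of a $k$-packing satisfy $p_i\le k^2$ and
\[
\log\lcm(p_1,\dots,p_m)=O\big((k\log k)^{2/3}\big).
\]
\end{lemma}

\section{The periods of all the cycles}

\begin{notation}
We abbreviate $x(n-d_i)$ to $x_i$. On bits, a product means ``and'' and $\vee$ means ``or''.
\end{notation}

\begin{lemma}\label{lem:rules}
Consider an excitatory equation with $s\le4$. Up to renumbering the synapses and replacing
$x$ by $1-x$, its rule is constant, or satisfies $x(n)\ge x_1$, or is one of the following:
\begin{align}
x(n)&=x_1(x_2\vee x_3)\vee x_2x_3, \tag{R1}\\
x(n)&=x_1(x_2\vee x_3\vee x_4)\vee x_2x_3x_4, \tag{R2}\\
x(n)&=x_1(x_2\vee x_3\vee x_4)\vee x_2x_3, \tag{R3}\\
x(n)&=x_1x_2\vee(x_1\vee x_2)(x_3\vee x_4), \tag{R4}\\
x(n)&={\bf 1}[x_1+x_2+x_3+x_4-2]. \tag{R5}
\end{align}
Of these five rules, only {\rm (R1)} occurs for $s=3$, and none occurs for $s\le2$.
\end{lemma}

If $x(n)\ge x_1$, a cycle is nondecreasing along each $d_1$-chain, so its length divides
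$d_1$. The next proposition applies to (R1) and (R3) with $J=\{2,3\}$, and to (R2) with
$J=\{2,3,4\}$.

\begin{proposition}\label{prop:short}
Let $\emptyset\ne J\subset\{2,\dots,s\}$ and $g=\gcd(d_j:j\in J\cup\{1\})$. Let $x$ be a
periodic 0-1 sequence such that, for all $n$:
\begin{itemize}
\item[\rm(i)] if $x(n)\ne x_1$, then $x_j=x(n)$ for all $j\in J$;
\item[\rm(ii)] if $x_j=1$ for all $j\in J$, then $x(n)=1$.
\end{itemize}
Then, on each residue class modulo $g$, the sequence $x$ is invariant under translation by
some $d_j$ with $j\in J\cup\{1\}$. In particular $\gamma(x)$ divides $\lcm(d_1,\dots,d_s)$.
\end{proposition}

The last two rules lead to packings. For (R4) the packing is made of boundaries between
zeros and ones. For (R5) it is the support itself, and the number of synapses plays no role.

\begin{proposition}\label{prop:walls}
For every cycle $x$ of {\rm (R4)} there is a $k$-packing with steps $p_1,\dots,p_m$ such
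that $\gamma(x)$ divides $\lcm(d_1,d_2,p_1,\dots,p_m)$.
\end{proposition}

\begin{proposition}\label{prop:two}
For any $s$, the support of every cycle of $x(n)={\bf 1}[x_1+\dots+x_s-2]$ is the union of
the sets of a $k$-packing. Hence $\gamma(x)$ divides the least common multiple of its steps.
\end{proposition}

\section{Construction of long cycles}

With three or four synapses we follow the plan of \cite{CTT,TT,EN}: we find cycles of
coprime lengths for one equation, and we shuffle them.

\begin{proposition}\label{prop:three}
Let $c>0$ satisfy $c\equiv-1\pmod{30}$. With delays $c$, $c+2$, $c+5$, rule {\rm (R1)} has
cycles of lengths $c$, $c+2$ and $c+5$.
\end{proposition}

\begin{proposition}\label{prop:four}
There is $\kappa>0$ with the following property. For every large integer $M$, there are
four delays at most $80M+82$ for which at least $\kappa M^2/\log M$ primes in
$[40M^2,80M^2]$ are lengths of cycles of {\rm (R5)}.
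\end{proposition}

\noindent{\bf Example:} With delays $25,26,33,35$, rule (R5) has a cycle of length $101$.
Its support is
\[
\{0,25,50,75\}+\{0,33,66\}+101\Z ,
\]
which comes from the decompositions $101=25+25+25+26=33+33+35$.

\medskip
With five synapses, two can be used to hold a periodic pattern in place while the other
three compute.

\begin{lemma}\label{lem:mask}
Let $b_1,b_2,b_3$ be distinct positive integers. Let $\mu:\Z\to\{0,1,*\}$ have a period $N$
not divisible by $5$, and suppose that:
\begin{itemize}
\item[\rm(M1)] if $\mu(n)\ne*$, then $\mu(n-b_i)=\mu(n)$ for some $i$;
\item[\rm(M2)] if $\mu(n)=*$, then at most one of the $\mu(n-b_i)$ is $0$ and at most one is $1$.
\end{itemize}
Let $y$ be a periodic 0-1 sequence such that $y(n)=\mu(n)$ when $\mu(n)\ne*$, and $y(n)$ is
the majority of the three $y(n-b_i)$ when $\mu(n)=*$. Then Equation (\ref{eq:maj5}) with
delays $N,4N,5b_1,5b_2,5b_3$ has a cycle $x$ with $x(5n)=y(n)$ for all $n$.
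\end{lemma}

To prove Theorem \ref{th:div}(b) we draw a circuit in the pattern $\mu$, so the circuit is
stored in the initial configuration. The use of frozen inputs to turn majority gates into
``and'' and ``or'' gates is classical; see Moore \cite{Mo}. So is the removal of negations
by doubling each bit \cite{Go}.

\section{Conclusion}

As its number of synapses goes from two to five, the longest period of an excitatory neuron
is in turn linear, cubic, stretched exponential and exponential in the memory length.
Equal weights suffice to attain each order of growth. Our upper bounds assume positive
weights, and by \cite{MP} the cubic bound fails without this assumption. We have not
settled whether four synapses, some of them inhibitory, can produce periods
$2^{\Omega(k)}$. It would also be natural to extend Theorem \ref{th:equal} to each fixed
vector of unequal weights.

\section*{Appendix}

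When a periodic sequence $x$ is given, $T$ denotes one of its periods. We shall use the
following fact twice.
\begin{itemize}
\item[(F)] Let $A+T=A\subset\Z$, and let $f:A\to A$ be injective with $f(n+T)=f(n)+T$.
Then $f$ permutes the residues of $A$ modulo $T$, and so $f$ is bijective.
\end{itemize}

\pf{Lemma \ref{lem:shuffle}}
The new equation acts separately on each class modulo $g$, so $y$ is a cycle. A period of
$y$ not divisible by $g$ would make some $x^j$ a translate of another one, although their
lengths differ. Finally, $gp$ is a period of $y$ exactly when $p$ is a period of every $x^j$. \qed

\pf{Lemma \ref{lem:pack}}
Since $\delta(S_i)\le1$, we have $p_i\le k^2$. Discard sets as long as the least common
multiple does not change. For each remaining $i$ there is then a prime $\ell_i$ that divides
$p_i$, and to a higher power than it divides any other $p_j$. The $\ell_i$ are distinct.

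Put $S_i'=S_i+(p_i/\ell_i)\Z$. For $i\ne j$, the number $\gcd(p_i,p_j)$ divides both
$p_i/\ell_i$ and $p_j/\ell_j$. If $S_i'$ met $S_j'$, some $a\in S_i$ and $b\in S_j$ would be
congruent modulo $\gcd(p_i,p_j)$, and $S_i$ would meet $S_j$ by Lemma \ref{lem:crt}. So the
$S_i'$ are pairwise disjoint. Moreover
\[
\delta(S_i')\ge\max\Big(\frac{\ell_i}{p_i},\frac{p_i}{k^2}\Big)\ge\frac{\sqrt{\ell_i}}{k},
\qquad\text{hence}\qquad \sum_{i=1}^m\sqrt{\ell_i}\le k .
\]
The $j$-th prime is $\Omega(j\log j)$, so $m^{3/2}\sqrt{\log m}=O(k)$. This gives
$m=O(k^{2/3}(\log k)^{-1/3})$. It remains to note that
$\log\lcm(p_1,\dots,p_m)\le2m\log k$. \qed

\pf{Lemma \ref{lem:rules}}
Add zero weights if $s<4$, and order the weights as $a_1\ge a_2\ge a_3\ge a_4\ge0$, with sum
$W$. Lower $\theta$ slightly, without changing the rule, so that it is not a sum of weights.
Then $1-x$ satisfies the equation with threshold $W-\theta$. We may therefore assume
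$\theta\le W/2$.

Say that a set of synapses \emph{wins} if its weight is at least $\theta$. Of two
complementary sets, one of largest weight wins. If the empty set wins, the rule is constant.
If $\{1\}$ wins, then $x(n)\ge x_1$. Otherwise no singleton wins, so every triple wins. The
pairs $12$ and $13$ win, and so does one of $14$ and $23$. If $34$ wins then so does $24$,
and if $24$ wins then so do $14$ and $23$. Besides $12$ and $13$, the winning pairs are thus
\[
\{23\},\quad\{14\},\quad\{14,23\},\quad\{14,23,24\}\quad\text{or}\quad\{14,23,24,34\}.
\]
These give (R1) to (R5). Since $\{1\}$ does not win, $a_3>0$, and $14$ can win only if $a_4>0$. \qed

\pf{Proposition \ref{prop:short}}
Call a $d_1$-chain a \emph{line}. Call $n$ a \emph{switch} if $x(n)\ne x(n-d_1)$. On a class
modulo $g$ without switches, $x$ is invariant under $d_1$. On a line with a switch, the
switches recur with bounded gaps in both directions, and their values alternate. Let $n^+$
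be the switch that follows $n$ on its line.

\step{Step 1: commuting bijections.}
Let $n$ be a switch and $j\in J$. By (i),
\[
x(n-d_j)=x(n)\ne x(n^+)=x(n^+-d_j).
\]
So the line of $n-d_j$ has a switch in $(n-d_j,n^+-d_j]$. Let $\tau_j(n)$ be the last switch
of that line not exceeding $n-d_j$. Then
\[
x(\tau_j(n))=x(n),\qquad \tau_j(n)\le n-d_j<\tau_j(n^+).
\]
Hence $\tau_j$ is strictly increasing on each line, and it is injective. By (F) it is a
bijection of the set of switches, and therefore $\tau_j(n^+)=\tau_j(n)^+$. For $i,j\in J$
we get
\[
\tau_i\tau_j(n)\le n-d_i-d_j<\tau_j(n^+)-d_i<\big(\tau_i\tau_j(n)\big)^{++}.
\]
Thus $\tau_i\tau_j(n)$ is the last switch of value $x(n)$ on the line of $n-d_i-d_j$ that
does not exceed $n-d_i-d_j$. This description is symmetric, so $\tau_i\tau_j=\tau_j\tau_i$.

\step{Step 2: one bijection is a translation.}
Call $n-d_j-\tau_j(n)\ge0$ the \emph{lag} of $\tau_j$ at $n$. At a switch $n$ of value $1$,
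some lag is zero. Otherwise $x(n-d_j-d_1)=1$ for all $j\in J$, and (ii) gives $x(n-d_1)=1$.

Starting from such a switch $n$, apply forever maps with zero lag. Some $\tau_j$ is used
infinitely often. By Step 1 the total lag does not depend on the order of the maps. Putting
the $\tau_j$ first, we find $\tau_j^m(n)=n-md_j$ for all $m\ge0$.

Any switch $n'\equiv n\pmod g$ is the image of $n$ under a composition of the $\tau_i$, the
map $n\mapsto n^+$, and their inverses. This composition commutes with $\tau_j$ and moves
points by a bounded amount. So $\tau_j^m(n')+md_j$ is bounded in $m$. The lags of $\tau_j$
along the orbit of $n'$ are nonnegative and periodic, with bounded sum, so they vanish.
Hence translation by $-d_j$ permutes the switches of this class and preserves their values.
Every line of the class has a switch, so $x$ is invariant under $d_j$ on the class. \qed

\pf{Proposition \ref{prop:walls}}
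Rule (R4) says that $x(n)=x_1$ if $x_1=x_2$, and $x(n)=x_3\vee x_4$ otherwise.

\step{Step 1: walls.}
Put
\[
U=\{n:x_1=1,\ x_2=0\},\qquad U'=\{n:x_1=0,\ x_2=1\}.
\]
For $n\in U\cup U'$ let $\varphi(n)=n+d_i$, where $i\in\{1,2\}$ is the index with $x(n)=x_i$.

Let $n\in U$. If $x(n-d_1-d_2)=0$, put $f(n)=n-d_1$. This point has value $1$ and second
input $0$, so its first input is $1$. If $x(n-d_1-d_2)=1$, put $f(n)=n-d_2$. This point has
value $0$ and first input $1$, so its second input is $0$. In both cases $f(n)\in U$ and
$\varphi(f(n))=n$. By (F), $f$ is a bijection of $U$, with inverse $\varphi$. By symmetry
$\varphi$ is also a bijection of $U'$.

Call the orbits of $\varphi$ \emph{walls}, of kind $U$ or $U'$. The walls are pairwise
disjoint periodic sets with gaps $d_1$ or $d_2$. Each has density at least $1/k$, so there
are finitely many. A wall of least period $p$ is \emph{heavy} if at least $p/k$ walls are
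translates of it. For each translation class of heavy walls, take the union of the class,
with step $p$. These unions form a $k$-packing. Let $P$ be the least common multiple of
$d_1$, $d_2$ and its steps. We shall prove that $P$ is a period of $x$.

\step{Step 2: slopes.}
For $n\in\Z$, the \emph{plane} $X_n$ is the array
\[
X_n(t,z)=x\big(n+zd_1+(t-z)d_2\big),\qquad (t,z)\in\Z^2 .
\]
Its \emph{parents} are $X_{n-d_3}$ and $X_{n-d_4}$. The walls lift to disjoint graphs
$z=h(t)$ in this plane, which we also call walls. The increment $h(t+1)-h(t)$ is
$X_n(t,h(t))$ for kind $U$, and $1-X_n(t,h(t))$ for kind $U'$. Moreover
\begin{equation}\label{eq:or}
X_n=X_{n-d_3}\vee X_{n-d_4}\quad\text{on every wall of }X_n .
\end{equation}
The increments are periodic, so $h$ has a slope in $[0,1]$. Two such graphs cannot cross
without meeting, so all the walls of a plane have the same slope. The points of kinds $U$
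and $U'$ in row $t$ mark the descents and the ascents of the periodic row $t-1$. A plane
with a wall therefore has walls of both kinds.

Let $h$ be a $U$-wall of $X_n$, of slope $\sigma$, and $h'$ a $U$-wall of a parent, of slope
$\sigma'$. By (\ref{eq:or}), at a common point the increment of $h$ is at least that of $h'$.
So $h'(t)\le h(t)$ implies $h'(t+1)\le h(t+1)$, which forces $\sigma'\le\sigma$. The same
argument with $U'$-walls of these two planes gives $\sigma'\ge\sigma$. Thus $\sigma'=\sigma$,
the difference $h-h'$ is periodic, and
\begin{equation}\label{eq:below}
\text{if $h'$ meets $h$, then $h'\le h$ everywhere.}
\end{equation}

\step{Step 3: if $0<\sigma<1$, each point of $h$ lies on a $U$-wall of a parent.}
Suppose first that $X_n(t,h(t))=1$. Some parent $X'$ has value $1$ at this point. By
(\ref{eq:or}), $h$ follows the diagonal $(t+j,h(t)+j)$ as long as $X'=1$ on it. Since
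$\sigma<1$, there is a first $j\ge1$ at which $X'=0$. That point is on $h$. In the plane $X'$
it has value $0$ and first input $1$, so it lies on a $U$-wall $h'$ of $X'$. We have
$h'\le h$ by (\ref{eq:below}), and the increments of $h'$ are at most $1$. Hence $h'=h$ on
$[t,t+j]$, and in particular at $t$ and $t+1$.

If $X_n=0$ at a common point of $h$ and $h'$, then $X'=0$ there as well, and the next point
is also common. Since $\sigma>0$, every point of $h$ is preceded by one where $X_n=1$. So all
the points of $h$ are covered.

\step{Step 4: every wall has period $P$.}
The rule is symmetric in $d_1,d_2$, so it suffices to treat a $U$-wall $h$. If $\sigma$ is
$0$ or $1$, the wall in $\Z$ is a $d_2$-chain or a $d_1$-chain. Let $0<\sigma<1$ and fix $t_0$.
Iterating Step 3 gives $U$-walls
\[
h=h_0\ge h_1\ge h_2\ge\cdots
\]
of slope $\sigma$, all through $(t_0,h(t_0))$. They lie in planes $X_{n_j}$ with
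$n_j-n_{j+1}\in\{d_3,d_4\}$. The function $h_j$ depends only on $n_j$ modulo $T$, so this
monotone sequence is eventually equal to some $h^*$.

Let $W=\{h^*(t)d_1+(t-h^*(t))d_2:t\in\Z\}$, with least period $p$. For all large $j$, the set
$W+n_j$ is a wall in $\Z$. Any $\lceil p/k\rceil$ consecutive numbers $n_j$ are distinct
modulo $p$. These walls are therefore heavy, and $W+P=W$. Since $d_1\ne d_2$, it follows that
$h^*(t+a)=h^*(t)+b$ for all $t$, where the integers $a,b$ satisfy
\[
b=\sigma a,\qquad bd_1+(a-b)d_2=P .
\]
These equations determine $a$ and $b$ independently of $t_0$. Now
\[
h(t_0\pm a)\ge h^*(t_0\pm a)=h(t_0)\pm b .
\]
As this holds for all $t_0$, we get $h(t+a)=h(t)+b$ for all $t$. So the wall has period $P$.

\step{Step 5: conclusion.}
On a wall, $x(n)$ is determined by the kind of the wall and by $\varphi(n)-n$. Hence
$x(n+P)=x(n)$ on the $P$-periodic set $U\cup U'$. Outside this set $x(n)=x(n-d_1)$, so the
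equality extends to every $d_1$-chain that meets $U\cup U'$. On any other $d_1$-chain $x$ is
constant, and $d_1$ divides $P$. \qed

\pf{Proposition \ref{prop:two}}
Let $A$ be the support. Draw an arc with label $i$ from $n$ to $n+d_i$ whenever both are in
$A$. The \emph{vector} of a walk is the element of $\Z^s$ that counts its labels, an arc
crossed backwards counting $-1$. A directed walk is \emph{closed} if its ends are congruent
modulo $T$. An arc is \emph{recurrent} if it lies on a closed walk.

Keep only the recurrent arcs, and let $S\subset A$ be a connected component, directions being
ignored. We show that $S$ has a period $p$ with $\delta(S)\ge p/k^2$. The components are then
finite in number and form the required packing.

Fix $n_0\in S$. Write $d=(d_1,\dots,d_s)$, and let $e_i$ be the unit vectors. On vectors,
$\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Call $z\in\Z^s$ \emph{active}
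if $n_0+d\cdot z\in A$. Write $u\leadsto v$ if there is a path of active points from $u$ to
$v$ with steps among the $e_i$.

\step{Step 1: if $z\leadsto u$ and $z\leadsto v$, then $u\leadsto u\vee v$.}
This is the semimodularity argument known for asynchronous circuits \cite{MB} and chip-firing
\cite{BLS}. Let $(u_a)$ and $(v_b)$ be the two paths. Each of $u_a\vee v_{b-1}$ and
$u_{a-1}\vee v_b$ exceeds $u_{a-1}\vee v_{b-1}$ by zero or by a unit vector. So $u_a\vee v_b$
either equals one of these two points, or has them as two distinct predecessors. As the
threshold is $2$, induction on $a+b$ shows that all the $u_a\vee v_b$ are active. The argument
holds for any base point in place of $n_0$.

\step{Step 2: for each $i$, some nonempty closed walk from $n_0$ avoids the label $i$.}
Every point of $A$ has at least two incoming arcs. So we can walk backwards from $n_0$ forever
without using $i$, and a residue modulo $T$ repeats. This gives a closed walk with a vector
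$w\ne0$, $w_i=0$, from a point that leads to $n_0$.

The vector $w$ can be carried along any arc. Indeed, suppose $z\leadsto z+w$ and $z+e_j$ is
active. By Step 1, $z+e_j\leadsto z+(w\vee e_j)$. The last point is $z+w+e_j$ or $z+w$, and
$z+w+e_j$ is active by periodicity. In both cases $z+e_j\leadsto z+e_j+w$. Repeating this, we
get $0\leadsto w$.

\step{Step 3: the lift of $S$.}
Let $C$ be the set of vectors of walks from $n_0$ along recurrent arcs, in either direction.
Then $S=n_0+d\cdot C$. Modulo $T$, the recurrent arcs of $S$ form a strongly connected graph.
Let $\omega$ be the vector of a closed walk from $n_0$ that uses them all. We claim that
\begin{equation}\label{eq:C}
C=\{u:\ -N\omega\leadsto u\leadsto N\omega\ \text{ for all large }N\}.
\end{equation}
A path from $-N\omega$ to $N\omega$ projects to a closed walk, so the right side is contained
in $C$. Conversely, the right side contains $0$. If a step from $u$ to $u'$ lifts a recurrent
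arc of $S$, the rest of the chosen closed walk gives $u'\leadsto u+\omega$. Since $\leadsto$
is invariant under translation by $\omega$, the right side contains $u$ if and only if it
contains $u'$. This proves (\ref{eq:C}).

Let $u,v\in C$. By (\ref{eq:C}) and Step 1, $u\leadsto u\vee v$. Step 1, applied again from
$u$, gives $u\vee v\leadsto(u\vee v)\vee N\omega=N\omega$. Therefore
\begin{equation}\label{eq:join}
u\vee v\in C,\ \text{ and a path with steps $e_i$ joins $u$ to $u\vee v$ inside $C$.}
\end{equation}

\step{Step 4: the group of $C$.}
Let $G=\{w\in\Z^s:C+w=C\}$, a subset of $C$. For $u\in C$, the set $C-u$ consists of the
vectors of walks from $n_0+d\cdot u$ along recurrent arcs. Hence
\begin{equation}\label{eq:G}
u,v\in C,\quad d\cdot u\equiv d\cdot v \pmod T\quad\Longrightarrow\quad u-v\in G .
\end{equation}
So $C/G$ is finite, and $G$ contains the vectors of Step 2.

If $w\in G$ and $u\in C$, then $u+(w\vee0)=(u+w)\vee u\in C$. Translation by $w\vee0$ is thus
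an injection of the finite set $C/G$ into itself, so $w\vee0\in G$. It follows that the group
$G$ is closed under $\vee$, $\wedge$ and the coordinatewise absolute value.

Define $p>0$ by $d\cdot G=p\Z$. Then $S+p=S$. Points of $C$ that are distinct modulo $G$ give
points of $S$ that are distinct modulo $p$. Indeed, if $p$ divides $d\cdot(u-v)$, we can change
$u$ by an element of $G$ so that $d\cdot u=d\cdot v$, and apply (\ref{eq:G}).

\step{Step 5: counting.}
Let $w$ be a minimal nonzero element of $G\cap\N^s$, and choose $i$ with $w_i>0$. By Step 2
there is a minimal nonzero $w'\in G\cap\N^s$ with $w'_i=0$. Minimality gives $w\wedge w'=0$.
By (\ref{eq:join}) there are increasing paths in $C$ from $0$ to $w$ and from $0$ to $w'$.
Each has at least $p/k$ steps, because $d\cdot w$ and $d\cdot w'$ are positive multiples of $p$.

Remove the last point of each path. For $u$ on the first and $u'$ on the second, we have
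$u+u'=u\vee u'\in C$. Suppose that two such sums $u+u'$ and $v+v'$ differ by $z\in G$. Then
$|u-v|=|z|\wedge w$ belongs to $G$, is at most $w$, and is not $w$. So $u=v$, and likewise
$u'=v'$. Thus $S$ contains at least $(p/k)^2$ residues modulo $p$. \qed

\pf{Proposition \ref{prop:three}}
Rule (R1) is the majority of three. Let $S$ be invariant under one of the delays, and let
$d,d'$ be the other two, reduced modulo this period in any way. Then $S$ is the support of a
cycle provided that each $n\in S$ has $n-d\in S$ or $n-d'\in S$, and no two points of $S$
differ by $d-d'$. The following sets satisfy both conditions and have the stated least periods.
\begin{itemize}
\item Period $c$, with $(d,d')=(2,5)$: one gap $5$ per period, all other gaps $2$.
\item Period $c+2$, with $(d,d')=(-2,3)$: the set $\{0,1,2,3,4\}+(c+2)\Z$.
\item Period $c+5$, with $(d,d')=(-5,-3)$: two consecutive gaps $5$ per period, all other
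gaps $3$. \qed
\end{itemize}

\pf{Proposition \ref{prop:four}}
Let $p\in[40M^2,80M^2]$ be prime and let $m\in[M,2M]$ be odd. Put
$c=\lfloor p/(m+1)\rfloor$, and let $c+B$ be the largest odd integer not exceeding $p/m$.
For large $M$ we have $9\le p/m-p/(m+1)\le80$. Hence
\[
8\le B\le80,\qquad 9m\le c\le80M .
\]
Also $m(c+B)\le p\le(m+1)c+m$, so $mB\le c+m$. Take the delays
\[
c,\quad c+1,\quad c+B,\quad c+B+2 .
\]
Their six differences $1,2,B-1,B,B+1,B+2$ are distinct.

\step{A cycle of length $p$.}
The number $p$ is a sum of $m+1$ terms from $\{c,c+1\}$. It is also a sum of $m$ terms from
$\{c+B,c+B+2\}$, because $p-m(c+B)$ is even and lies in $[0,2m)$. So there are increasing
integer sequences $(\alpha_i)_{i\in\Z}$ and $(\beta_j)_{j\in\Z}$, with these respective gaps,
such that
\[
\alpha_{i+m+1}=\alpha_i+p,\qquad\beta_{j+m}=\beta_j+p .
\]
Let $S=\{\alpha_i+\beta_j:i,j\in\Z\}$. It has period $p$, and each of its points has two
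inputs in $S$.

Consider $y,y'\in S$ with $1\le y'-y\le B+2$. Write $y=\alpha_i+\beta_j$ and
$y'=\alpha_{i-u}+\beta_{j+v}$. Changing $(u,v)$ by a multiple of $(m+1,m)$, we may assume
$|v|\le m/2$. The number $D=\alpha_{i-v}+\beta_{j+v}-y$ lies between $v(B-1)$ and $v(B+2)$, so
\[
|D|\le m(B+2)/2\le(c+3m)/2\le2c/3 .
\]
If $u\ne v$, then $y'-y$ differs from $D$ by at least $c$, and $|y'-y|\ge c/3>B+2$. Therefore
$u=v$ and $y'-y=D$. Since $2(B-1)>B+2$, this forces $v=1$.

So $y'-y\ge B-1$, which shows $S\ne\Z$. Also $y$ and $y'$ are two inputs of the point
$\alpha_i+\beta_{j+1}\in S$. The differences of the delays being distinct, no other point has
both as inputs. Hence every point with two inputs in $S$ belongs to $S$. Thus $S$ is the
support of a nonconstant cycle, whose length is the prime $p$.

\step{Many primes for the same delays.}
By the prime number theorem there are $\Omega(M^3/\log M)$ pairs $(p,m)$. For fixed $p$,
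different values of $m$ give different values of $c$. There are $O(M)$ pairs $(c,B)$. So one
of them arises from $\Omega(M^2/\log M)$ distinct primes. \qed

\pf{Lemma \ref{lem:mask}}
The five delays are distinct, since $5\nmid N$. Every integer is uniquely $5n+jN$ with
$-2\le j\le2$; call $j$ its \emph{track}. If $\mu(n)\ne*$, put $x(5n+jN)=\mu(n)$ for all $j$.
If $\mu(n)=*$, put
\[
x(5n+jN)=0,\ 0,\ y(n),\ 1,\ 1\qquad\text{for } j=-2,-1,0,1,2 .
\]
This sequence is periodic. At time $5n+jN$, the delays $N$ and $4N$ read the tracks $j-1$
and $j+1$ modulo $5$, at indices congruent to $n$ modulo $N$. The delays $5b_i$ read track
$j$ at the indices $n-b_i$. There are three cases.
\begin{itemize}
\item If $\mu(n)\ne*$, the first two inputs equal $\mu(n)$, and so does a third by (M1).
\item If $\mu(n)=*$ and $j\ne0$, one of the first two inputs has the required value. So do
at least two of the other three, by (M2).
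\item If $\mu(n)=*$ and $j=0$, the first two inputs are $0$ and $1$. The majority is then
that of the $y(n-b_i)$, which is $y(n)$. \qed
\end{itemize}

\pf{Theorem \ref{th:div}}
Part (a) follows from Lemmas \ref{lem:pack} and \ref{lem:rules} and Propositions
\ref{prop:short}, \ref{prop:walls} and \ref{prop:two}. For part (b) we construct $\mu$ and $y$.

\step{Step 1: tokens.}
Consider successive rows of cells indexed by $u\in\Z$. The \emph{parents} of $u$ are the cells
$u+1$, $u$, $u-4$ of the preceding row. They have three different residues modulo $3$. In each
row finitely many cells, the \emph{tokens}, are marked $*$. No row will contain both a token
$\equiv1$ and a token $\equiv2\pmod3$. Any other cell $u$ is marked as follows:
\begin{itemize}
\item with $1$ if $u\equiv1$, and with $0$ if $u\equiv2\pmod 3$;
\item if $u\equiv0$, with $1$ when the row has a token $\equiv1$, and with $0$ otherwise.
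\end{itemize}
A cell marked $0$ or $1$ has that value. A token takes the majority of the values of its
parents. We must ensure (M1) and (M2), read with respect to parents.

A cell with at most one token parent has a parent marked $0$ and a parent marked $1$. It
therefore satisfies (M1) and (M2) whatever its own mark. If it is a token with one token
parent, it copies the value of that parent. Two tokens have a common child only at distance
$1$, $4$ or $5$, and this child is then unique. As long as these distances are avoided, a
token can disappear, or keep its value while it stays in place or moves by $-1$ or $+4$.

We move one token at a time, the others resting on multiples of $3$. For $r$ a multiple of
$3$, with no other tokens nearby, we also use four sequences of rows:
\[
\begin{array}{ll}
\text{overtake:}&\{r-6,r\}\to\{r-2,r\}\to\{r,r+2\}\to\{r,r+6\},\\
\text{duplicate:}&\{r-4\}\to\{r-5,r\}\to\{r-6,r\},\\
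\text{and:}&\{r-9,r\}\to\{r-5,r\}\to\{r-1\},\\
\text{or:}&\{r,r+6\}\to\{r,r+5\}\to\{r+4\}.
\end{array}
\]
A cell with two token parents appears only in the last step of the last three sequences.
The common child of $r-5$ and $r$ is $r-1$, whose third parent $r-1$ is marked $0$. In the
duplication this child is marked $0$, so (M1) holds. In the third sequence it is a token, and
it computes ``and''. The common child of $r$ and $r+5$ is $r+4$, whose third parent is marked
$1$, so it computes ``or''. Both gates satisfy (M2).

\step{Step 2: circuits.}
Fix a circuit of ``and'' and ``or'' gates with $\ell$ inputs and $\ell$ outputs. The moves of
Step 1 allow us to space out, reorder, duplicate, erase and combine tokens. So we can evaluate
the circuit gate by gate. This uses a bounded number of tokens, each needing a bounded amount
of room. Hence, for a large enough multiple $L$ of $3$, there is a finite sequence of rows
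with the following properties. It starts and ends with the tokens $L,2L,\dots,\ell L$, it keeps
all tokens in $[2L/3,\ell L+L/3]$, and it replaces the inputs by the outputs. The marks do not
depend on the input values.

Translates of this sequence by distinct multiples of $\ell L$ can run simultaneously. They stay
far apart, and their moving tokens have the same residue modulo $3$. Finally, if each bit $z$
is stored as the pair $(z,1-z)$, every Boolean map is computed by such a circuit.

\step{Step 3: a counter modulo $q$.}
Take a tape with squares $0,\dots,n+1$, the two extreme ones holding end markers. The other
squares hold the binary digits of $q$ and of a counter $a$, where $0\le a<q<2^n$. A head with
finitely many states sweeps back and forth between the markers. Going right, it adds $1$ to $a$
and compares the result with $q$. Going left, it resets $a$ to $0$ if they were equal.

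Let $\Phi$ act on two adjacent squares as follows. If the head is on one of them and its next
move leads to the other, $\Phi$ performs this move; otherwise it does nothing. A \emph{round}
applies $\Phi$ to all pairs $(i,i+1)$ with $i$ even, then to all those with $i$ odd. The motion
of the head does not depend on the data, so it leaves square $0$ exactly once every $R$ rounds,
for some $R$. The machine therefore enters a periodic orbit whose least period is $Rq$ rounds.

A square, together with the state of the head if present, is stored in a fixed number of tokens.
The map $\Phi$ does not depend on $n$ or $q$. By Step 2, a round is carried out by a cyclic
sequence of $\nu$ rows, where $\nu$ does not depend on $n$. Adding a row in which nothing moves
if necessary, we may assume $5\nmid\nu$. All the tokens lie in $[10,K-10]$ for some $K=O(n)$
with $3\mid K$ and $5\nmid K$.

\step{Step 4: the equation.}
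Extend the periodic orbit to all rows $t\in\Z$. For $0\le u<K$, let $\mu(tK+u)$ and $y(tK+u)$ be
the mark and the value of cell $u$ in row $t$. Put $N=\nu K$ and
\[
(b_1,b_2,b_3)=(K-1,K,K+4).
\]
Away from the ends of the rows these delays read the three parents. Near the ends there are no
tokens. Since $3\mid K$, the three cells read there include one marked $0$ and one marked $1$.
So Lemma \ref{lem:mask} applies. It gives a cycle $x$ of Equation (\ref{eq:maj5}), with delays
that are $O(n)$ and independent of $q$.

The state of the machine at round $t$ is given by the bits $x(5(tN+u))$, $0\le u<K$. Since
$5N\gamma(x)$ is a period of $x$, the number $\gamma(x)$ is a period of the machine. Hence $q$
divides $\gamma(x)$. \qed

\pf{Theorem \ref{th:main}}
For $s\le2$, Lemma \ref{lem:rules} shows that every period divides a delay. The equation
$x(n)=x(n-k)$ attains $k$.

For $s=3$ it remains to consider (R1). Let $g=\gcd(d_1,d_2,d_3)$ and apply Proposition
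\ref{prop:short}. If $g\le2$, then $\gamma(x)$ divides the least common multiple of two delays,
so $\gamma(x)\le k^2$. If $g\ge3$, then $\gamma(x)\le d_1d_2d_3/g^2\le k^3/9$. Conversely, take
the largest $c\equiv-1\pmod{30}$ with $3(c+5)\le k$. The numbers $c$, $c+2$, $c+5$ are pairwise
coprime. Proposition \ref{prop:three} and Lemma \ref{lem:shuffle} give a cycle of length
$3c(c+2)(c+5)=k^3/9+O(k^2)$.

For $s=4$ the upper bound is Theorem \ref{th:div}(a). For the lower bound, shuffle
$g=\lfloor\kappa M^2/\log M\rfloor$ cycles of distinct prime lengths from Proposition
\ref{prop:four}. The delays are $O(M^3/\log M)$, and the length is at least
$(40M^2)^g=\exp\Omega(M^2)$. Now take $M=\lfloor\varepsilon(k\log k)^{1/3}\rfloor$ with a small
constant $\varepsilon>0$, so that the delays are at most $k$.

For $s\ge5$, use $L_s(k)\le2^k$ and Theorem \ref{th:div}(b) with $q=2^n-1$. \qed

\pf{Theorem \ref{th:equal}}
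Put $r'=s+1-r$. Replacing $x$ by $1-x$ gives $E_{r,s}=E_{r',s}$. If $r=1$, a cycle is invariant
under every delay, and every such sequence is a cycle. The largest common divisor that $s$
distinct delays can have is $\lfloor k/s\rfloor$.

The other upper bounds follow from Theorems \ref{th:main} and \ref{th:div}(a). The constructions
in the proof of Theorem \ref{th:main} have unit weights, and they give the lower bounds for
$(r,r')=(2,2)$, $(2,3)$ and $(3,3)$.

If $r\ge2$, then $E_{r,s+1}(2k)\ge E_{r,s}(k)$. To see this, double the delays, add the delay $1$,
and put $x'(2n)=x(n)$ and $x'(2n+1)=0$. At even times the new input is $0$. At odd times at most
one input is $1$. So $x'$ is a cycle, and $\gamma(x)$ divides $\gamma(x')$. Thus $r'$ can be
increased by one when $r\ge2$, at the cost of doubling $k$. By symmetry, $r$ can be increased when
$r'\ge2$. Starting from $(2,3)$, $(3,2)$ and $(3,3)$, we reach all the remaining pairs. \qed

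\end{document}
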